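\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}^{\mathrm{pol}}_T}

\begin{document}

\title{A First-Order Proof of the Cost and Policy Regret Guarantees for
Conformal Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that works in episodes may have to respect a budget in each of
them and still earn almost as much as a reference policy. Naram, Durisi,
Zecchin, and Simeone showed that their online conformal episodic agent
(OCEA) does both. Their proof invokes the regret bound for the EXP3 bandit
algorithm, which in turn rests on a quadratic bound for the exponential
and on a second-moment estimate. We give a self-contained proof that needs
neither. In each episode only one weight changes, and uniform exploration
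compensates for the curvature of its update. Hence, along every sample
path, the growth of the total weight is controlled by the collected reward
alone. The only analytic inequality used is $1+t\le e^t$. The policy, its
tuning, and the assumptions are unchanged, and the constant in the regret
bound improves from $2.63$ to $e/\sqrt{e-1}<2.08$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A budget that is renewed periodically, such as a battery charge or the
number of outages allowed in a frame, has to be met in every period. An
agent can always comply by falling back on a costless action, but it may
then earn very little. The OCEA policy of Naram \emph{et al.}~\cite{naram}
combines such a fallback with the EXP3 algorithm~\cite{auer}. By
\cite[Thm.~1]{naram}, it never overspends, and its expected policy regret
over $T$ rounds is $O(\sqrt T)$.

The proof in~\cite{naram} is a short reduction to \cite[Cor.~3.2]{auer},
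and all the analytic work lies in that corollary. The purpose of this note
is to simplify this work, so that the whole theorem can be verified in a
few lines from the definitions.

\subsection{Related Work}

Three lines of work bear on the argument.

\noindent\emph{EXP3 with rewards.} OCEA runs the original form of EXP3,
with estimated rewards and uniform exploration. The closest earlier proof,
and the simplest one we know for this algorithm, is that of Auer,
Cesa-Bianchi, Freund, and Schapire~\cite[Thm.~3.1]{auer}. We keep its
outline, which consists of telescoping the logarithm of the total weight,
as for Hedge~\cite{freund}, and then using unbiasedness. We replace its
central estimate. The reduction from episodes to bandit rounds is taken
from~\cite{naram}, and the notion of policy regret from~\cite{arora}.

\noindent\emph{EXP3 with losses.} The familiar short analyses of EXP3,
such as \cite[Thm.~3.1]{bubeck} and \cite[Ch.~11]{lattimore}, concern a
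variant that estimates losses and has no uniform exploration. This variant
samples from different distributions, so those results do not cover OCEA.
Their proofs also use a quadratic expansion and a second-moment estimate.

\noindent\emph{Other treatments of the second-order term.} Audibert and
Bubeck~\cite{audibert} use reward estimates of the form
$-\beta^{-1}\ln(1-\beta x/p)$, where $x$ is the observed reward and $p$ is
the sampling probability. When $\beta$ equals the learning rate, this
replaces an update factor $e^u$ by $1/(1-u)$. Our key step compares the
same two quantities, but only in the analysis. Zimmert and
Marinov~\cite{zimmert} cancel a second-order term by biasing the losses of
a linear update rule. Zhang \emph{et al.}~\cite[Prop.~A.4]{zhang} apply
$e^{-u}\le1/(1+u)$ to loss-based EXP3 and obtain a smaller second-order
term. We are not aware of an earlier proof that removes this term for the
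unmodified algorithm of~\cite{auer}.

\subsection{Contributions}

This note reproves \cite[Thm.~1]{naram} without appealing to any external
result. Specifically:
\begin{itemize}
\item We bound the growth of the total EXP3 weight by a first-order
inequality that has no remainder and holds for every realization.
\item We deduce the full theorem with a smaller constant. The argument
requires no second moments and no separate treatment of short horizons.
\item We identify the term that the classical proof discards, and that
makes its second-order estimates unnecessary.
\end{itemize}

\section{Problem Formulation}

\subsection{Setting}

We use the model and notation of~\cite{naram}, and write
$[n]=\{1,\dots,n\}$. There are $J$ episodes, also called blocks, of lengths
$n_1,\dots,n_J\ge1$. Let $T=\sum_jn_j$ and $n_{\max}=\max_jn_j$. In round
$k$ of block $j$, the learner takes an action
$A_{j,k}\in\mathcal A=\{a_1,\dots,a_K\}$, with $K\ge2$, and then sees a
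state $X_{j,k}$. The states are exogenous: they form an arbitrary sequence
that does not depend on the learner's actions or random draws.

With $H_{j,k}=(A_{j,1:k-1},X_{j,1:k-1})$ denoting the history of the
current block, the round yields the reward and the cost
\begin{align}
r_{j,k}&=r(A_{j,k},X_{j,k},H_{j,k})\in[r_{\min},r_{\max}],\\
c_{j,k}&=c(A_{j,k},X_{j,k},H_{j,k})\in[0,1],
\end{align}
where $\Delta r=r_{\max}-r_{\min}\in(0,\infty)$. Some action
$A^\star\in\mathcal A$ is assumed to be costless:
\begin{equation}\label{eq:safe}
c(A^\star,x,h)=0\quad\text{for all }x\text{ and }h.
\end{equation}

\subsection{Design Criteria}

The first requirement is that, for a given $D\in[0,1]$,
\begin{equation}\label{eq:cost}
\frac1{n_j}\sum_{k=1}^{n_j}c_{j,k}\le D\quad\text{for all }j\in[J].
\end{equation}
Let $g_{j,k}=Dn_j-\sum_{s<k}c_{j,s}$ be the unspent budget, for
$k\in[n_j+1]$. To \emph{run block $j$ with nominal action $a_i$} means to
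play
\begin{equation}\label{eq:rule}
A_{j,k}=
\begin{cases}
a_i,&\text{if }g_{j,k}\ge1,\\
A^\star,&\text{if }g_{j,k}<1.
\end{cases}
\end{equation}
Denote by $R_j(i)$ the total reward of such a run, computed along the
history that the run itself generates.

The $i$th comparator runs every block with nominal action $a_i$. The policy
regret of the learner is therefore
\begin{equation}\label{eq:regret}
\Reg=\max_{i\in[K]}\sum_{j=1}^JR_j(i)-\sum_{j=1}^J\sum_{k=1}^{n_j}r_{j,k}.
\end{equation}
The second requirement is $\E[\Reg]=o(T)$. All expectations are over the
learner's random draws.

\section{Cost and Reward Guarantees}

OCEA has a parameter $\gamma\in(0,1]$ and keeps one weight per action,
starting from $w_1(i)=1$. Put
\begin{equation}
\eta=\frac\gamma K,\qquad W_j=\sum_{i=1}^Kw_j(i).
\end{equation}
For block $j$, the policy samples an index $I_j$ from
\begin{equation}\label{eq:pi}
\pi_j(i)=(1-\gamma)\frac{w_j(i)}{W_j}+\eta
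\end{equation}
and runs the block with nominal action $a_{I_j}$. In terms of the
normalized rewards
\begin{equation}\label{eq:norm}
\bar R_j(i)=\frac{R_j(i)-n_jr_{\min}}{\Delta r\,n_{\max}}\in[0,1],
\end{equation}
it then sets, for each $i\in[K]$,
\begin{align}
\widehat R_j(i)&=\frac{\bar R_j(I_j)\,\mathbf 1\{I_j=i\}}{\pi_j(i)},
\label{eq:est}\\
w_{j+1}(i)&=w_j(i)\exp\bigl(\eta\widehat R_j(i)\bigr).\label{eq:update}
\end{align}

The following is \cite[Thm.~1]{naram}, with the sharper intermediate
bound~\eqref{eq:sharp} added.

\begin{theorem}\label{thm:main}
Fix any exogenous state sequence and assume~\eqref{eq:safe}. Then OCEA
satisfies~\eqref{eq:cost} for every outcome of its random draws. If
\begin{equation}\label{eq:gamma}
\gamma=\min\{1,\gamma_0\},\qquad
\gamma_0=\sqrt{\frac{K\ln K}{(e-1)J}},
\end{equation}
then also
\begin{align}
\E[\Reg]
&=\max_{i\in[K]}\sum_{j=1}^JR_j(i)-\E\Biggl[\sum_{j=1}^JR_j(I_j)\Biggr]
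\label{eq:identity}\\
&\le\frac{e}{\sqrt{e-1}}\,\Delta r\,n_{\max}\sqrt{KJ\ln K}
\label{eq:sharp}\\
&\le2.63\,\Delta r\,n_{\max}\sqrt{KT\ln K}.\label{eq:orig}
\end{align}
In particular, $\E[\Reg]=o(T)$ whenever $n_{\max}$, $K$, and $\Delta r$ do
not depend on $T$.
\end{theorem}
\begin{IEEEproof}
The complete argument is in Appendix~\ref{app:proof}.
\end{IEEEproof}

The idea is as follows. Suppose that the sampled action has probability $p$
and normalized reward $x$. Its weight is multiplied by $e^u$, where
$u=\eta x/p$. When $p$ is small, $e^u-1$ can exceed $u$ by a substantial
factor. But the fraction $\eta/p\ge u$ of the probability $p$ is due to
exploration, so at most the fraction $1-u$ is due to the weight being
updated. The inequality $(1-u)(e^u-1)\le u$ says that the second effect
always offsets the first.

\section{Comparison With the Classical Proof}

With the notation just introduced, both proofs must bound
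\begin{equation}
(1-\gamma)\frac{W_{j+1}-W_j}{W_j}=(p-\eta)(e^u-1).
\end{equation}
The proof of \cite[Thm.~3.1]{auer} does so as follows.
\begin{enumerate}
\item It checks that $u\le1$ and applies $e^u\le1+u+(e-2)u^2$.
\item It replaces $p-\eta$ by $p$.
\item It bounds the second moment $\sum_i\pi_j(i)\widehat R_j(i)^2$ by
$\sum_i\widehat R_j(i)$, which leaves the remainder $(e-2)\eta u$.
\item It carries the remainders through the telescoping sum, and controls
their expectation by comparing every action with the best one.
\end{enumerate}
Step~2 discards the term $-\eta u$, which outweighs the remainder in
Step~3. Once the factor $p-\eta$ is kept, all four steps can be replaced by
\begin{equation*}
(p-\eta)(e^u-1)\le p(1-u)(e^u-1)\le pu.
\end{equation*}

The shorter argument also gives more. Let $G=\max_i\sum_j\bar R_j(i)$. For
any $\gamma\in(0,1]$, the classical bound on the normalized expected regret
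is
\begin{equation*}
(e-1)\gamma G+\frac{K\ln K}{\gamma},
\end{equation*}
whereas~\eqref{eq:general} below gives
\begin{equation*}
\gamma G+(1-\gamma)\frac{K\ln K}{\gamma}.
\end{equation*}

\section{Conclusion}

The guarantees of OCEA follow from a budget invariant, two uses of
$1+t\le e^t$, and the unbiasedness of the reward estimates. Since the
policy is the same as in~\cite{naram}, the improved constant holds wherever
the original theorem applies. The regret argument uses nothing about the
rewards except that they form a fixed table with entries in $[0,1]$, so it
is equally a proof for the original EXP3 algorithm.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\emph{Cost and reduction.} The budget starts at $g_{j,1}=Dn_j\ge0$.
Under~\eqref{eq:rule}, it falls by at most $1$ when it is at least $1$, and
by~\eqref{eq:safe} it is unchanged otherwise. Thus $g_{j,n_j+1}\ge0$, which
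is~\eqref{eq:cost}.

Both the budget and the history restart in each block, so a run of block
$j$ is determined by its nominal action and the fixed states. Hence the
numbers $R_j(i)$ are nonrandom, and the learner earns $R_j(I_j)$ in block
$j$. This gives~\eqref{eq:identity}.

\emph{One block.} Let $p=\pi_j(I_j)$ and $u=\eta\bar R_j(I_j)/p$, so that
$0\le pu\le\eta$. The update multiplies $w_j(I_j)$ by $e^u\ge1$ and leaves
the other weights unchanged. By~\eqref{eq:pi},
$(1-\gamma)w_j(I_j)/W_j=p-\eta$. Therefore
\begin{align}
(1-\gamma)\ln\frac{W_{j+1}}{W_j}
&\le(1-\gamma)\frac{W_{j+1}-W_j}{W_j}\notag\\
&=(p-\eta)(e^u-1)\notag\\
&\le p(1-u)(e^u-1)\notag\\
&\le pu=\eta\bar R_j(I_j).\label{eq:key}
\end{align}
The three inequalities use, in order, $\ln y\le y-1$, $pu\le\eta$, and
$(1-u)e^u\le1$.

\emph{All blocks.} Fix $i\in[K]$ and sum~\eqref{eq:key} over $j$. Since
$W_1=K$ and $\ln W_{J+1}\ge\ln w_{J+1}(i)=\eta\sum_j\widehat R_j(i)$, every
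realization satisfies
\begin{equation}\label{eq:path}
\sum_{j=1}^J\bar R_j(I_j)\ge
(1-\gamma)\Biggl(\sum_{j=1}^J\widehat R_j(i)-\frac{K\ln K}{\gamma}\Biggr).
\end{equation}
Given $I_1,\dots,I_{j-1}$, the estimate $\widehat R_j(i)$ equals
$\bar R_j(i)/\pi_j(i)$ with probability $\pi_j(i)$ and is zero otherwise,
so its mean is $\bar R_j(i)$. Taking expectations in~\eqref{eq:path} and
writing $G_i=\sum_j\bar R_j(i)$, we obtain
\begin{equation}\label{eq:general}
G_i-\E\Biggl[\sum_{j=1}^J\bar R_j(I_j)\Biggr]
\le\gamma G_i+\Bigl(\frac1\gamma-1\Bigr)K\ln K.
\end{equation}
We have not divided by $1-\gamma$, so this includes $\gamma=1$.

\emph{The constant.} We have $G_i\le J$, and~\eqref{eq:gamma} gives
$\gamma\le\gamma_0$ and $1/\gamma=\max\{1,1/\gamma_0\}\le1+1/\gamma_0$. The
right-hand side of~\eqref{eq:general} is thus at most
\begin{equation}
\gamma_0J+\frac{K\ln K}{\gamma_0}=\frac{e}{\sqrt{e-1}}\sqrt{KJ\ln K}.
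\end{equation}
Maximizing over $i$ and multiplying by $\Delta r\,n_{\max}$
yields~\eqref{eq:sharp}, because the offsets $n_jr_{\min}$
in~\eqref{eq:norm} cancel. Finally, $J\le T$ and $e/\sqrt{e-1}<2.08$
give~\eqref{eq:orig}.\hfill\IEEEQED

\section*{AI Statement}

The proof and the text of this note were produced by Claude (Anthropic).

\end{document}
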